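# Memory-Query Tradeoffs for Convex Optimization with Qubits: A Phase Transition Without a Marked Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menart, Nikolov and Shamir explain the cost of subquadratic memory in convex optimization through a low dimensional subspace, which an adversary marks after inspecting the optimizer's memory. No such subspace exists when the memory is quantum. We ask whether their phase transition survives, and show that it does, in a sharper form. For every accuracy $\alpha\in[2^{-d},d^{-5}]$, an algorithm with $c\,d^2\log(1/\alpha)$ qubits needs $\tilde\Omega(d^{5/4}\log(1/\alpha))$ classical first order queries to minimize a $1$-Lipschitz convex function over the unit ball. For the feasibility problem it needs $\tilde\Omega(d^{3/2}\log(1/\alpha))$ separation queries, even if they are made in superposition. With a constant factor more memory, Vaidya's method solves both problems classically in $O(d\log(1/\alpha))$ queries. The memory required for optimal query complexity is therefore $\Theta(d^2\log(1/\alpha))$, whether it is counted in bits or in qubits.

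## 1 Introduction

A $1$-Lipschitz convex function on the unit ball of $\mathbb R^d$ can be minimized to accuracy $\alpha$ with $O(d\log(1/\alpha))$ first order queries, which is optimal for small $\alpha$ [NY83]. Vaidya's cutting plane method attains this bound with $O(d^2\log(1/\alpha))$ bits of memory. The same bounds hold for the feasibility problem, where a separation oracle is used to find a point in a convex set that contains a ball of radius $\alpha$ [BZJ23b, Theorem 3.2 and Remark 2.1]. Following a question of [WS19], it was shown in [MSSV22, BZJ23a, CP23] that polynomially less memory forces polynomially more queries.

Menart, Nikolov and Shamir [MNS26] give lower bounds of $\tilde\Omega(d^2/\sqrt m)$ queries for randomized algorithms with $m$ bits, and $\tilde\Omega(\min\{d^{1.6},d^{8/3}/m^{2/3}\})$ for deterministic ones. The second bound places a phase transition between $d^2/\log d$ and $d^2\log(1/\alpha)$ bits. Both rest on the principle that $kd$ bits about a random $d/2\times d$ matrix behave like a stored $O(k)$-dimensional subspace of its kernel. An adversary who knows the memory can mark this subspace and then force the optimizer to leave it.

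This principle is false for qubits. Take an orthonormal basis of the kernel, round each vector to $O(d\log d)$ bits, and store the uniform superposition of the resulting strings. Whichever $k$-dimensional subspace is marked, at most $4k$ basis vectors have a projection of length $1/2$ or more onto it. A measurement therefore escapes the subspace with probability at least $1-8k/d$, although the adversary knows the state exactly. A classical player could do the same with private coins, but coins can be fixed in advance and shown to the adversary. Measurement outcomes cannot. This raises our question:

> *Does the phase transition survive when there is no subspace to mark?*

### 1.1 Contributions.

We show that it does, and we locate it up to a constant factor. Let $\alpha\in[2^{-d},d^{-5}]$ and $m\le c\,d^2\log(1/\alpha)$ for a small constant $c$.

Theorem 1 shows that an optimizer with $m$ qubits needs $\tilde\Omega(d^{5/4}\log(1/\alpha))$ classical queries to an exact first order oracle. Even for classical randomized algorithms, this exceeds the bound of [MNS26] whenever $m\gg d^{3/2}$. It also narrows their transition window from a polylogarithmic factor to a constant.

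Theorem 2 allows the queries to be quantum as well. It shows that feasibility requires $\tilde\Omega(d^{3/2}\log(1/\alpha))$ superposition queries to a fixed separation oracle. To our knowledge, this is the first memory-query tradeoff for quantum queries in convex optimization.

We do not claim that the exponents $5/4$ and $3/2$ are optimal, and we leave open the case of superposition queries to an exact first order oracle.

### 1.2 Comparison to Previous Approaches.

**Overview of previous lower bounds.** The known hard functions combine a Nemirovski function, whose vectors are discovered in order, with a barrier that hides it from queries far from the kernel of a random matrix. In [MSSV22, BZJ23a], a single execution is forced to produce many independent kernel vectors. For randomized algorithms this reaches memory about $d^{5/4}$.

The randomized bounds that approach $d^2$ [CP23, MNS26] instead ask for one kernel vector correlated with a fresh random vector $x$. They then reason about all the vectors that a single memory state could produce. A quantum state cannot be copied, and answering one challenge may destroy it. The difficulty is real, since for some search problems quantum advice is exponentially more useful than classical advice [Liu23].

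**Our approach.** We replace the marked subspace by an operator. If $P_x$ is the measurement operator for success on challenge $x$, the best memory state succeeds with probability $\|\mathbb E_xP_x\|$. The $r$-th power of this norm is at most $\mathbb E\|P_{x_r}\cdots P_{x_1}\|$, which involves many challenges but only one register. Repeated measurement of a single copy goes back to [MW05] and was applied to quantum advice in [Liu23].

To bound the product, we use a barrier around the graph $\{(u,Au)\}$ of a *tall* Gaussian matrix. Expanding over all values of $u$ is then cheap compared with the probability of guessing $Au$, so interference between the terms can be ignored. The graph also makes the Nemirovski vectors independent of $A$.

The method needs constant correlation with $x$. We enforce it with the wall function of [BJL+19], which [MNS26] brought to the memory setting and [GKNS21] analyzed for quantum queries. Nesting instances at decreasing scales, as in [NY83, BZJ23b], supplies the factor $\log(1/\alpha)$. Our success bound is exponentially small, so we can take a union bound over the rows that the optimizer reads, in the spirit of cell sampling [CKL18, CP23].

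We use no result of [MNS26]. Their treatment of row queries (Appendix B.5 there) takes a row that has been read to be independent of the unread rows given the message. This can fail even classically, for example when the message is a kernel vector XORed with low order digits of the first row. The union bound avoids this issue.

### 1.3 Additional Related Work.

Without memory limits, linear or nearly linear quantum lower bounds for convex optimization are known [vAGGW20, Chi26, ACF+26]. For classical feasibility with polynomially subquadratic memory, [Bla24, YB26] prove much larger query bounds than ours. These concern deterministic algorithms, or oracles that change over time. Quantum space lower bounds are also known for matrix problems with many outputs [BKW24] and for parity learning from random samples [Ham26].

## 2 Preliminaries

**Optimization with quantum memory.** An algorithm in $\mathcal M_{\mathsf{quant}}(m,n)$ fixes a finite set $\mathcal Q\subset\mathcal B(1)$ of possible queries and keeps $m$ qubits between its $n$ steps. Step $t$ has three parts.

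1. An arbitrary channel maps the memory to a query register with basis $\{|w\rangle:w\in\mathcal Q\}$ and a workspace of any finite size.
2. The oracle $\mathcal O$ applies $\sum_w|w\rangle\langle w|\otimes U_{t,w,\mathcal O(w)}$. The algorithm chooses the unitaries $U$, which may depend in any measurable way on the exact response.
3. An arbitrary channel maps both registers back to $m$ qubits.

A final measurement produces an output $\widehat w\in\mathcal B(1)$. The queries are *classical* if part 1 ends by measuring the query register. This case includes the usual $m$-bit algorithms.

A first order oracle returns $F(w)$ and a subgradient at $w$. A separation oracle for $K$ either confirms $w\in K$ or returns a unit vector $g$ with $\langle g,w'-w\rangle<0$ for all $w'\in K$. Both are fixed functions of $w$.

**Notation.** $\mathcal B(1)$ is the unit ball of $\mathbb R^d$. We set $p=\lfloor d/10^6\rfloor$ and $d'=d-p$, and write $w=(u,v)\in\mathbb R^p\times\mathbb R^{d'}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_i$ is the $i$-th largest singular value. $\Pi_E$ and $\Pi_E^\perp$ project onto the span of $E$ and its complement. The notation $\tilde\Omega$ hides powers of $\log d$. Throughout, $d$ exceeds a universal constant. Standard lemmas are collected in Appendix A.

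## 3 Correlated Graph Game

Our game is a quantum relative of the orthogonal correlated vector game of [CP23, MNS26].

> **Algorithm 1: Correlated Graph Game (CGG)**
>
> **Require:** message size $m$, tolerance $\delta$, scale $\lambda$, center $\mu\in\mathbb R^p$, subspace $E\subset\mathbb R^p$, row set $R\subset[d']$.
>
> 1. Sample $A\in\mathbb R^{d'\times p}$ with independent $\mathcal N(0,1/d)$ entries and rows $a_i$.
> 2. The player stores an $m$-qubit state $\rho_A$.
> 3. Sample a uniform unit vector $x\in E^\perp$. The player receives $x$ and the rows $A_R$.
> 4. The player measures $\rho_A$, and either gives up or outputs $w=(u,v)\in\mathcal Q$.
> 5. The output *wins* if it satisfies both conditions:
>    - *Near the graph:* $|\langle a_i,u\rangle-v_i|\le\delta$ for at least $d'/2$ indices $i$.
>    - *Sufficient correlation:* $u\in\mathcal T_x:=\{\mu+\lambda y:\ \langle y,x\rangle\ge\frac12,\ \|\Pi^\perp_{E,x}y\|\le2\}$.

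A *strategy* is a family of operators $M_w=M_w(x,A_R)\succeq0$ on $m$ qubits with $\sum_wM_w\preceq I$. Its *win operator* is $P_x(A)=\sum_{w\text{ wins}}M_w$. The player wins with probability $\mathbb E_A\operatorname{tr}(\rho_A\,\mathbb E_xP_x(A))$, which is at most $\mathbb E_A\|\mathbb E_xP_x(A)\|$.

**Proposition 1.** *There is a universal constant $c_0\in(0,1)$ with the following property. Let $\delta\le d^{-5/2}$, $\lambda\ge\delta^{1/5}$, $\dim E\le\sqrt p$, $|R|\le d'/4$ and $m\le c_0d^2\log(1/\delta)$. Then every strategy satisfies $\mathbb E_A\|\mathbb E_xP_x(A)\|\le e^{-c_0d}$.*

The message size is optimal up to a constant factor, since $O(d^2\log(1/\delta))$ bits describe $A$ to within the tolerance.

### 3.1 Proof of Proposition 1

**Proof preliminaries.** Condition on $A_R$, and let $\tilde A$ consist of the other rows. Let $\mathcal V$ be a $(\delta/2)$-cover of the unit ball of $\mathbb R^p$ with $|\mathcal V|\le(6/\delta)^p\le\delta^{-2p}$. Write $\bar u$ for a fixed nearest point to $u$ in $\mathcal V$.

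A vector $\xi$ indexed by $[d']\setminus R$ *matches* $v$ if $|\xi_i-v_i|\le5\delta$ for at least $d'/5$ indices. For $b\in\mathcal V$ and a standard Gaussian vector $\eta$, define
$$
D_{x,b}(\xi)=\sum_{\substack{w:\ u\in\mathcal T_x,\ \bar u=b\\ \xi\text{ matches }v}}M_w,
\qquad
P'_x(A)=\sum_{b\in\mathcal V}\mathbb E_\eta\,D_{x,b}(\tilde Ab+\delta\eta).
$$
Each $M_w$ appears in $P'_x$ with a coefficient in $[0,1]$, so $0\preceq P'_x\preceq I$.

Suppose that $\|A\|\le2$ and that $w$ wins. Then at least $d'/4$ indices $i\notin R$ satisfy $|\langle a_i,\bar u\rangle-v_i|\le2\delta$. Since $\mathbb P[|\eta_i|>3]<0.01$, Markov's inequality shows that, with probability at least $1/2$, at least four fifths of these indices have $|\eta_i|\le3$. In that event $\tilde A\bar u+\delta\eta$ matches $v$. Hence
$$
P_x(A)\preceq2P'_x(A)\qquad\text{whenever }\|A\|\le2. \tag{1}
$$

**Independent challenges force large volume.** Let $k=\lfloor p/3000\rfloor$ and $r=700k$. For a matrix $B$ with columns $b_1,\dots,b_r\in\mathbb R^p$, put
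$$\Delta(B)=\det\Big(I+\frac{B^\top B}{d\delta^2}\Big).$$
Call $(x_1,\dots,x_r)$ *spread* if $\Delta(B)\ge\delta^{-k/2}$ whenever each $b_t$ is within distance $\delta$ of $\mathcal T_{x_t}$. The next lemma is proved in Appendix B.

**Lemma 1.** *Independent uniform unit vectors $x_1,\dots,x_r\in E^\perp$ are spread with probability at least $1-e^{-pk/4}$.*

**Large volume forces a small product.** The noise $\eta$ limits what one factor in a product can reveal about later factors.

**Lemma 2.** *Fix $x_1,\dots,x_r$ and $b_1,\dots,b_r\in\mathcal V$. Let $\xi_t=\tilde Ab_t+\delta\eta_t$ with independent standard Gaussians $\eta_t$, and let $D_t=D_{x_t,b_t}(\xi_t)$. Then*
$$\mathbb E_{\tilde A,\eta}\|D_r\cdots D_1\|_F^2\le2^m\,4^{d'r}\,\Delta(B)^{-d'/10}.$$

*Proof.* The vectors $(\xi_{1,i},\dots,\xi_{r,i})$ are independent over $i$ and Gaussian with covariance $\delta^2I+B^\top B/d$. Given $\xi_{<t}$, the coordinates of $\xi_t$ are therefore independent Gaussians with a common deterministic variance $\nu_t^2$. These variances multiply to the determinant of the covariance, so $\prod_t(\nu_t/\delta)^2=\Delta(B)$.

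Each coordinate falls in a given interval of length $10\delta$ with conditional probability at most $\min\{1,4\delta/\nu_t\}$. By a union bound over sets of indices, $\xi_t$ matches any fixed $v$ with conditional probability at most
$$2^{d'}(4\delta/\nu_t)^{d'/5}\le\tau_t:=4^{d'}(\delta/\nu_t)^{d'/5}.$$
The operators $M_w$ do not depend on $\tilde A$, and $0\preceq D_t\preceq I$. Thus
$$\mathbb E[D_t^2\mid\xi_{<t}]\preceq\mathbb E[D_t\mid\xi_{<t}]\preceq\tau_tI.$$
For $C=D_{t-1}\cdots D_1$ we have $\|D_tC\|_F^2=\operatorname{tr}(C^\dagger D_t^2C)$, and so $\mathbb E\|D_tC\|_F^2\le\tau_t\,\mathbb E\|C\|_F^2$. Induction from $\|I\|_F^2=2^m$ gives the claim. ∎

**Concluding the CGG proof.** Since $\mathbb E_xP'_x$ is positive semidefinite,
$$
\|\mathbb E_xP'_x\|^r=\|(\mathbb E_xP'_x)^r\|\le\mathbb E_{x_1,\dots,x_r}\|P'_{x_r}\cdots P'_{x_1}\|.
$$
Tuples that are not spread contribute at most $e^{-pk/4}$. For a spread tuple, expand each factor as a sum over $\mathcal V$. A term vanishes unless every $b_t$ is within $\delta$ of $\mathcal T_{x_t}$. The triangle inequality, Cauchy–Schwarz and Lemma 2 give
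$$
\mathbb E_{\tilde A}\|P'_{x_r}\cdots P'_{x_1}\|\le\delta^{-2pr}\cdot2^{d'r}\cdot2^{m/2}\cdot\delta^{d'k/40}.
$$
Each of the first three factors is at most $\delta^{-d'k/160}$. For the first, this holds because $d'\ge224000\,p$, which is why $A$ is tall. For the second it holds because $d$ is large, and for the third because $c_0$ is small. The product is thus at most $\delta^{d'k/160}\le e^{-pk/4}$.

By Jensen's inequality, $\mathbb E_A\|\mathbb E_xP'_x\|\le(2e^{-pk/4})^{1/r}\le2e^{-p/2800}$. Combining this with (1) and $\mathbb P[\|A\|>2]\le e^{-\Omega(d)}$ proves the proposition. ∎

## 4 Lower Bound for First Order Queries

**Theorem 1.** *There is a universal constant $c_1>0$ with the following property. Let $\alpha\in[2^{-d},d^{-5}]$,*
$$m\le c_1d^2\log(1/\alpha),\qquad n\le c_1\frac{d^{5/4}\log(1/\alpha)}{\log^{9/4}d}.$$
*For every algorithm in $\mathcal M_{\mathsf{quant}}(m,n)$ with classical queries, there are a $1$-Lipschitz convex function $F$ and a first order oracle for it such that $F(\widehat w)-\min_{\mathcal B(1)}F\le\alpha$ has probability at most $1/d$.*

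The hard distribution does not depend on the algorithm, so the theorem also covers algorithms with a free random seed. The proof reveals the Nemirovski vectors on a fixed schedule, and shows that getting ahead of the schedule requires winning the CGG.

### 4.1 Proof of Theorem 1

**Hard instance.** Sample $A$ as in the CGG, and set
$$
\delta=\sqrt\alpha,\quad S=\Big\lfloor\frac{\log(1/\alpha)}{5\log d}\Big\rfloor,\quad\lambda_s=d^{-s/2},\quad\theta=10\sqrt{\frac{\ln d}{p}},\quad N=\lfloor(8\theta)^{-1/2}\rfloor.
$$
Then $\delta\le d^{-5/2}$, $\lambda_S\ge\delta^{1/5}$, $1\le S\le d$ and $2\le N\le d^{1/4}/8$.

For each scale $s\in[S]$, independently sample a uniform orthonormal tuple $x_{s,1},\dots,x_{s,N}$ in $\mathbb R^p$. Define the walls
$$
W_{s,j}(y)=\max\{\langle z,y\rangle:\ \|z\|\le1,\ |\langle z,x_{s,i}\rangle|\le\theta\ \text{for all }i\le j\},\qquad W_s=W_{s,N}.
$$
We always use the maximizer of least norm as the subgradient of a wall. The function for scale $s$ and its target are
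$$
f_s(y)=\max\Big\{\underbrace{\max_{i\in[N]}\{N+1-i-\langle y,x_{s,i}\rangle\}}_{\text{Nemirovski}},\ \underbrace{N(W_s(y)-1)}_{\text{wall}}\Big\},\qquad y_s^*=\sum_{i=1}^N(N+3-i)x_{s,i}.
$$

We center each scale at the previous target. Let $\mu_1=0$, $\mu_{s+1}=\mu_s+\lambda_sy_s^*$ and $y_s(u)=(u-\mu_s)/\lambda_s$. Let $u^*=\mu_{S+1}$ and $w^*=(u^*,Au^*)$. Since $\|y_s^*\|\le d^{3/8}$, summing a geometric series gives
$$
\|u^*\|\le\tfrac18,\qquad\|y_s(u^*)-y_s^*\|\le\tfrac18\quad\text{for all }s. \tag{2}
$$
The objective is
$$
F(u,v)=\frac13\max\Big\{\underbrace{\|Au-v\|_\infty-\frac\delta2}_{\text{barrier}},\ \frac\delta2\max_{s\in[S]}d^{-2s}f_s(y_s(u))\Big\}.
$$
It is a maximum of signed row terms, Nemirovski terms and wall terms. The oracle $\mathcal O$ returns the subgradient of the first maximal term in a fixed order. The proofs of Lemmas 3–5 are in Appendix C.

**Lemma 3.** *If $\|A\|\le2$, then $F$ is convex and $1$-Lipschitz, $\|w^*\|\le1/2$, and $F(w^*)\le-\alpha$.*

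**Resisting oracle.** Divide the steps into rounds $(s,j)\in[S]\times[N-1]$, in lexicographic order, each of length $T=\lfloor c_0d/(2\ln d)\rfloor$. For small $c_1$ we have $n\le S(N-1)T$, and by adding idle steps we assume equality.

In round $(s,j)$, the resisting oracle $\tilde{\mathcal O}_{s,j}$ answers by the same rule for a truncated objective. The truncation deletes all scales after $s$ and the Nemirovski terms $i>j$ of scale $s$, and replaces $W_s$ by $W_{s,j}$. We call the execution with these oracles the *resisting run*. Let $w_t$ be the result of measuring its query register just before the $t$-th oracle call.

For a point $w=(u,v)$, write $y=y_s(u)$ and $\beta=\|\Pi^\perp_{x_{s,1},\dots,x_{s,j}}y\|$. Call $w$ *$(s,j)$-generic* if $|\langle y,x_{s,i}\rangle|\le\theta\beta$ for all $i>j$.

Through round $(s,j)$, the resisting run uses only $A$, the earlier scales and $x_{s,1},\dots,x_{s,j}$. Given these and $w_t$, each later $x_{s,i}$ is uniform on the unit sphere of the orthogonal complement of $x_{s,1},\dots,x_{s,j}$, which has dimension at least $p/2$. By Lemma 9(c), every step $t$ in this round satisfies
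$$
\mathbb P[w_t\text{ is not }(s,j)\text{-generic}]\le2Nd^{-25}\le d^{-24}. \tag{3}
$$
The same bound holds for the output, with $(s,j)=(S,N-1)$.

In round $(s,j)$, *winning* refers to the CGG with $\mu=\mu_s$, $\lambda=\lambda_s$, $E=\operatorname{span}(x_{s,1},\dots,x_{s,j-1})$ and $x=x_{s,j}$.

**Lemma 4.** *If $w$ is $(s,j)$-generic, then $W_s$ and $W_{s,j}$ have the same value and chosen subgradient at $y$, and $W_s(y)\ge\beta$.*

**Lemma 5.** *Let $j\le N-1$ and let $w\in\mathcal B(1)$ be $(s,j)$-generic. Then $F(w)>0$. If $w$ does not win, then also $\tilde{\mathcal O}_{s,j}(w)=\mathcal O(w)$.*

**Each round is covered by few CGG strategies.**

**Lemma 6.** *Every step $t$ of the resisting run satisfies $\mathbb P[w_t\text{ wins}]\le e^{-c_0d/2}$.*

*Proof.* Let $t$ belong to round $(s,j)$, with $t'<T$ earlier queries in that round. Condition on all Nemirovski vectors preceding $x=x_{s,j}$. They are independent of $A$, and $x$ is uniform on the unit sphere of $E^\perp$. The memory at the start of the round is a state $\rho_A$ that does not depend on $x$.

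For each sequence $\iota\in\{0,\dots,d'\}^{t'}$, define a strategy that runs the algorithm from the start of the round. It answers the $l$-th query using only the two terms of row $\iota_l$, or only the non-barrier terms of the truncated objective if $\iota_l=0$. It then outputs the next query. This strategy uses $x$ and a fixed set of at most $T$ rows, so Proposition 1 applies to its win operator $P_x^\iota$.

The queries are classical, so the measurement operator for a given sequence of queries is determined by the responses to those queries. For every such sequence, some $\iota$ gives the same responses as $\tilde{\mathcal O}_{s,j}$. The operator for the event that $w_t$ wins is therefore at most $\sum_\iota P_x^\iota(A)$. The event has probability at most $(d'+1)^Te^{-c_0d}\le e^{-c_0d/2}$. ∎

**Finishing the proof of Theorem 1.** By (3) and Lemmas 5 and 6, the two oracles disagree at $w_t$ with probability at most $2d^{-24}$. Since $n\le d^{5/2}$, Lemma 10 shows that the success probabilities of the true and resisting runs differ by $O(d^{-9})$.

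In the resisting run, (3) and Lemma 5 give $F(\widehat w)>0$ except with probability $d^{-24}$. If $\|A\|\le2$, such an output is not $\alpha$-suboptimal, by Lemma 3. Since $\|A\|\le2$ holds with probability $1-e^{-\Omega(d)}$, averaging yields a valid instance with success probability at most $1/d$. ∎

## 5 Lower Bound for Superposition Queries

**Theorem 2.** *There is a universal constant $c_2>0$ with the following property. Let $\alpha\in[2^{-d},d^{-5}]$,*
$$m\le c_2d^2\log(1/\alpha),\qquad n\le c_2\frac{d^{3/2}\log(1/\alpha)}{\log^{7/2}d}.$$
*For every algorithm in $\mathcal M_{\mathsf{quant}}(m,n)$, there are a ball $K\subset\mathcal B(1)$ of radius $\alpha$ and a separation oracle for it such that $\widehat w\in K$ has probability at most $1/d$.*

Lemma 6 was the only place where classical queries were used. It guessed the index of the maximal row, and that index depends on all of $A$. A separation oracle may return any violated constraint, so it can inspect a few rows selected by the query point alone. This selection can be expanded in superposition.

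### 5.1 Proof of Theorem 2

**Hard instance.** Keep the construction of Section 4, but take $N=\lfloor1/\theta\rfloor\le\sqrt p$ and $y_s^*=\sum_{i=1}^Nx_{s,i}$. Equation (2) and Lemma 4 still hold. Let $K$ be the ball of radius $\alpha$ around $w^*$.

Put $\ell=\lceil30\log_2d\rceil$. For each $w\in\mathcal Q$, independently sample a uniform list $h(w)\in[d']^\ell$, and define $h$ arbitrarily outside $\mathcal Q$. The lists are part of the instance. On query $w$, the oracle tests the following convex constraints in order:

1. $|\langle a_i,u\rangle-v_i|\le\delta$ for each $i$ in $h(w)$.
2. For $s=1,\dots,S$: first $W_s(y_s(u))\le2$, and then $\langle y_s(u),x_{s,i}\rangle\ge1/2$ for $i=1,\dots,N$.
3. $\|w-w^*\|\le\alpha$.

It returns the normalized subgradient of the first violated constraint, and confirms membership if there is none.

Suppose $\|A\|\le2$. Then $K\subset\mathcal B(1)$, and every $(u,v)\in K$ satisfies $\|Au-v\|_\infty\le3\alpha\le\delta$. By (2) it also satisfies $\|y_s(u)-y_s^*\|\le1/8+\alpha/\lambda_S\le1/4$. Since $W_s(y_s^*)\le N\theta\le1$ and $\langle y_s^*,x_{s,i}\rangle=1$, all the constraints hold on $K$. The oracle is therefore valid.

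**Resisting oracle.** Use the same rounds, now of length $T=\lfloor c_0d/(4\ell\ln d)\rfloor$. For small $c_2$ we may assume $n=S(N-1)T\le d^{5/2}$.

In round $(s,j)$, the resisting oracle replaces $W_s$ by $W_{s,j}$ and stops after the test for $x_{s,j}$. If all its tests pass, it returns a fixed unit vector. Equation (3) holds as before.

**Lemma 7.** *Every step $t$ of the resisting run satisfies $\mathbb P[w_t\text{ wins}]\le e^{-c_0d/2}$.*

*Proof.* Condition as in Lemma 6, and also on $h$. The unitary for a query at step $l$ of the round is
$$
\sum_{\iota\in[d']^\ell}\ \sum_{w:\,h(w)=\iota}|w\rangle\langle w|\otimes U_{l,w,\tilde{\mathcal O}_{s,j}(w)}.
$$
For each $\iota$, the inner sum is a contraction that depends only on $x$ and the rows listed in $\iota$.

Dilate the algorithm's channels to isometries, and let $V$ be the isometry from the memory at the start of the round to the state just before query $t$. Expanding every query gives $V=\sum_{a=1}^JV_a$ with $J\le d^{\ell T}$. Each $V_a$ is a contraction that depends only on $x$ and a fixed set of at most $\ell T\le d'/4$ rows.

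The operators $V_a^\dagger(|w\rangle\langle w|\otimes I)V_a$ thus form a CGG strategy. Its win operator is $V_a^\dagger\Pi V_a$, where $\Pi$ projects onto winning queries. By Cauchy–Schwarz,
$$V^\dagger\Pi V\preceq J\sum_aV_a^\dagger\Pi V_a.$$
Proposition 1 bounds the winning probability by $J^2e^{-c_0d}\le e^{-c_0d/2}$. ∎

**The sampled rows are reliable.** Call $w\in\mathcal Q$ *deceptive* if it passes the row tests but is not near the graph in the sense of the CGG.

**Lemma 8.** *Every step $t$ of the resisting run satisfies $\mathbb P[w_t\text{ is deceptive}]\le d^{-24}$.*

*Proof.* Fix $A$ and the Nemirovski vectors. Each point belongs to the deceptive set $\mathcal D$ independently, with probability at most $2^{-\ell}$. Obtain $h'$ from $h$ by resampling the list at each $w\in\mathcal D$, conditioned on failing a row test. For a point not near the graph, $h'(w)$ has this conditional law whether or not $w\in\mathcal D$. Hence $h'$ is independent of $\mathcal D$.

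Let $\psi_t$ and $\psi'_t$ be the purified states before query $t$ in the resisting runs with $h$ and $h'$. Let $\Pi_{\mathcal D}$ project onto queries in $\mathcal D$. Independence gives $\mathbb E\|\Pi_{\mathcal D}\psi'_t\|^2\le2^{-\ell}$. The two runs use oracles that differ only on $\mathcal D$, so Lemma 10 gives
$$\|\Pi_{\mathcal D}\psi_t\|\le\|\Pi_{\mathcal D}\psi'_t\|+2\sum_{l<t}\|\Pi_{\mathcal D}\psi'_l\|.$$
By Minkowski's inequality, $\mathbb E\|\Pi_{\mathcal D}\psi_t\|^2\le4n^22^{-\ell}\le d^{-24}$. ∎

**Concluding the proof of Theorem 2.** Suppose that the true and resisting oracles disagree at an $(s,j)$-generic query $w$. By Lemma 4, $w$ must pass every test of the resisting oracle. Hence $\beta\le W_s(y)\le2$ and $\langle y,x_{s,j}\rangle\ge1/2$, which means $u\in\mathcal T_{x_{s,j}}$. Such a query either wins or is deceptive.

By (3) and Lemmas 7 and 8, disagreement at $w_t$ has probability at most $3d^{-24}$. Lemma 10 then shows that the two success probabilities differ by $O(d^{-9})$.

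Finally, when $\|A\|\le2$, no $(S,N-1)$-generic point lies in $K$. Such a point would have $\beta\le W_S(y)\le2$, and so $\langle y,x_{S,N}\rangle\le2\theta<1/2$, violating a constraint that holds on $K$. The output of the resisting run is generic except with probability $d^{-24}$. Averaging as in Theorem 1 completes the proof. ∎

## A Supplementary Lemmas

**Lemma 9** ([Ver18, Led01]).

- *(a) An $a\times b$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt a+\sqrt b$ and $\mathbb P[\|G\|>\sqrt a+\sqrt b+t]\le e^{-t^2/2}$.*
- *(b) For $\epsilon\le1$, the unit ball of $\mathbb R^p$ has an $\epsilon$-cover of size at most $(3/\epsilon)^p$.*
- *(c) A uniform unit vector $x\in\mathbb R^q$ satisfies $\mathbb P[|\langle x,y\rangle|>t\|y\|]\le2e^{-qt^2/2}$ for each fixed $y$.*
- *(d) If $X$ has independent uniform unit columns in $\mathbb R^q$ and $\phi$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb P[\phi(X)>\mathbb E\phi(X)+t]\le e^{-(q-2)t^2/2}$.*

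**Lemma 10** (Hybrid argument [BBBV97]). *Purify an algorithm and run it with two sequences of oracles. Let $\psi_t$ be the state of the first run before query $t$, and let $\Pi_t$ project onto the queries where the two $t$-th oracles differ. After $t$ queries, the states of the two runs are at distance at most $2\sum_{l\le t}\|\Pi_l\psi_l\|$. In particular, for a random instance with $\mathbb E\|\Pi_t\psi_t\|^2\le\epsilon$ for all $t$, the success probabilities differ by at most $2n\sqrt\epsilon$.*

*Proof.* The two query unitaries agree on the kernel of $\Pi_t$, so their outputs on $\psi_t$ differ by at most $2\|\Pi_t\psi_t\|$. All operations preserve distances, and the first claim follows by induction. The distance between two unit vectors bounds the total variation distance between their measurement outcomes. Jensen's inequality gives the second claim. ∎

## B Supplement to Section 3

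### B.1 Proof of Lemma 1

Let $q=\dim E^\perp\ge p-\sqrt p$, so that $r\le q/2$. Realize $X=[x_1,\dots,x_r]$ by normalizing the columns $g_t$ of a $q\times r$ standard Gaussian matrix $G$. Then $\mathbb E[G\mid X]=X\,\mathbb E\|g_1\|$, and $\mathbb E\|g_1\|\ge\sqrt{q-1}$. Jensen's inequality and Lemma 9(a) give
$$\mathbb E\|X\|\le\frac{\sqrt q+\sqrt r}{\sqrt{q-1}}\le2.$$
The function $\phi(X)=\max_{\dim H=k}\|\Pi_HX\|_F$ is $1$-Lipschitz and at most $\sqrt k\|X\|$. By Lemma 9(d), $\phi(X)\le3\sqrt k$ except with probability $e^{-pk/4}$. We show that this event implies that the tuple is spread.

Take any $u_t\in\mathcal T_{x_t}$ and write $u_t=\mu+\lambda(e_t+\kappa_ty_t)$, where $e_t\in E$, $\kappa_t\ge1/2$, $\langle y_t,x_t\rangle=1$ and $\|y_t\|^2\le17$. Let $Y=[y_1,\dots,y_r]$, and let $H$ be the span of its top $k$ left singular vectors. Then
$$
r=\sum_t\langle x_t,y_t\rangle\le\|\Pi_HX\|_F\|Y\|_F+r\,\sigma_{k+1}(Y)\le3\sqrt{17kr}+r\,\sigma_{k+1}(Y).
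$$
Since $r=700k$, this forces $\sigma_{k+1}(Y)\ge1/2$. Hence $\lambda Y\operatorname{diag}(\kappa)$ has $k+1$ singular values of size at least $\lambda/4$.

The matrix $[u_1,\dots,u_r]$ differs from it by a matrix of rank at most $\dim E+1\le k/2$, so it has at least $k/2$ such singular values. If $\|b_t-u_t\|\le\delta$ for all $t$, then passing to $B$ changes each singular value by at most $\sqrt r\,\delta\le\sqrt d\,\delta\le\delta^{4/5}$. Thus at least $k/2$ singular values of $B/(\sqrt d\,\delta)$ are at least $\delta^{-3/5}/4-1\ge\delta^{-1/2}$. This gives $\Delta(B)\ge\delta^{-k/2}$. ∎

## C Supplement to Section 4

### C.1 Proof of Lemma 3

Every term of $F$ is convex. The barrier is $\sqrt5$-Lipschitz, and $d^{-2s}f_s(y_s(u))$ has Lipschitz constant at most $Nd^{-3s/2}\le1$. Hence $F$ is $1$-Lipschitz. By (2), $\|w^*\|\le\sqrt5/8\le1/2$.

At $y_s^*$, every Nemirovski term equals $-2$, and $W_s(y_s^*)\le\theta N(N+2)\le1/4$. The Nemirovski terms and $W_s$ are $1$-Lipschitz, so (2) gives $f_s(y_s(u^*))\le-1$. The barrier equals $-\delta/2$ at $w^*$. Therefore
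$$F(w^*)\le-\delta d^{-2S}/6\le-\alpha^{9/10}/6\le-\alpha. \qquad ∎$$

### C.2 Proof of Lemma 4

This is the wall argument of [BJL+19]. Let $z$ be the maximizer of least norm for $W_{s,j}(y)$. Let $z_\perp$ and $y_\perp$ be the components orthogonal to $x_{s,1},\dots,x_{s,j}$. The constraints involve $z_\perp$ only through its norm. If $\beta>0$, optimality forces $z_\perp=\|z_\perp\|\,y_\perp/\beta$. If $\beta=0$, minimality of the norm forces $z_\perp=0$.

In both cases, genericity gives $|\langle z,x_{s,i}\rangle|\le\theta$ for $i>j$. So $z$ lies in the smaller set defining $W_s$, and it is the maximizer of least norm there too. Finally, $y_\perp/\beta$ lies in that set when $\beta>0$, and $0$ always does. This proves $W_s(y)\ge\beta$. ∎

### C.3 Proof of Lemma 5

**The current scale is positive.** If $\beta\ge2$, the wall term of $f_s(y)$ is at least $N$, by Lemma 4. Otherwise, the last Nemirovski term is at least $1-2\theta$. In either case $f_s(y)\ge1/2$, so $F(w)>0$.

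Also $W_s(y)\ge\theta\|y\|$, which gives $\|y\|\le(1+f_s(y)/N)/\theta\le3f_s(y)/\theta$. Hence
$$
1+\|y\|\le(2+3/\theta)f_s(y)\le\sqrt d\,f_s(y). \tag{4}
$$

Now suppose that $w$ does not win. By Lemma 4, replacing $W_s$ by $W_{s,j}$ has no effect at $w$. It suffices to show that no deleted term is maximal.

**Later scales.** For all $s'$ we have $f_{s'}(y_{s'})\le N(1+\|y_{s'}\|)$. The identity $y_{s'+1}=\sqrt d\,(y_{s'}-y_{s'}^*)$ gives $1+\|y_{s'+1}\|\le d(1+\|y_{s'}\|)$. For $s'>s$, equation (4) then yields
$$
d^{-2s'}f_{s'}(y_{s'})\le d^{-2s}\,\frac Nd\,(1+\|y\|)<d^{-2s}f_s(y).
$$

**Later Nemirovski terms.** Each term $i>j$ of $f_s(y)$ is at most $N-j+\theta\beta$. Since $w$ does not win, one of the following cases holds.

*Case 1: $\|Au-v\|_\infty>\delta$.* The barrier exceeds $\delta/2$. Since $1+\|y_1\|\le d$, the bounds above give $d^{-2s}f_s(y)\le Nd^{-s}<1$. The barrier therefore strictly dominates all of scale $s$.

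*Case 2: $\beta>2$.* The wall term is at least $N(\beta-1)$. This exceeds $N-1+\theta\beta$, because the difference is greater than $1-2\theta$.

*Case 3: $\beta\le2$ and $\langle y,x_{s,j}\rangle<1/2$.* The $j$-th term exceeds $N-j+1/2$, while every later term is at most $N-j+2\theta$. ∎

## References

- [ACF+26] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- [BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS 2019.
- [BKW24] P. Beame, N. Kornerup, M. Whitmeyer. Quantum time-space tradeoffs for matrix problems. STOC 2024.
- [Bla24] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.
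- [BZJ23a] M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963.
- [BZJ23b] M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.
- [Chi26] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
- [CKL18] D. Chakraborty, L. Kamma, K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. STOC 2018.
- [CP23] X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534.
- [GKNS21] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS 2021.
- [Ham26] Y. Hamoudi. Fast learning requires good memory, even quantum memory: a tight time-space lower bound for parity learning. arXiv:2612.45339.
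- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- [Liu23] Q. Liu. Non-uniformity and quantum advice in the quantum random oracle model. EUROCRYPT 2023.
- [MNS26] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
- [MSSV22] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.
- [MW05] C. Marriott, J. Watrous. Quantum Arthur–Merlin games. *Computational Complexity*, 2005.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [vAGGW20] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. *Quantum*, 2020.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [WS19] B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT 2019.
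- [YB26] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
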